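\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Bin}{\mathrm{Bin}}

\title{How Many Moments of the Gradients in a ReLU Net\\ Are Determined by Its Architecture?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $2K$-th moment of an entry of the input-output Jacobian of a random fully connected ReLU net, allowing $K$ to grow with the width $n$. For fixed $K$, its growth with depth is known to be independent, to leading order, of the weight distribution. We prove a version of this result that is uniform in $K$, and we find where it stops being true. For tails heavier than Gaussian, under a mild growth condition on the moments, there is a sharp threshold, and we compute the growth rate on both sides. For Laplace weights the threshold is $K=\frac e2\sqrt n$. For sub-Gaussian weights, universality lasts until $K$ is of order $n$. It continues to all $K=o(n^2)$ if and only if the Laplace transform of a weight is at most that of a Gaussian with the same variance.
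\end{abstract}

\section{Introduction}
A deep net is hard to train when its derivatives at initialization are very large or very small. Hanin \cite{Han18} quantified this exploding and vanishing gradient problem through the moments of an entry $Z$ of the input-output Jacobian. For a ReLU net with layer widths $n_0,\dots,n_d$, put
\[
n=\min_{1\le j\le d-1}n_j,\qquad \beta=\sum_{j=1}^{d-1}\frac1{n_j},\qquad \beta_2=\sum_{j=1}^{d-1}\frac1{n_j^2}.
\]
The main theorem of \cite{Han18} says that $\E[Z^2]=1/n_0$, that $\E[Z^4]$ is exponential in $\beta$, and that
\begin{equation}\label{E:old}
\E[Z^{2K}]\le \frac{C_{K,\mu}}{n_0^K}\exp(C_{K,\mu}\,\beta)\qquad\text{for }K<n,
\end{equation}
where $\mu$ is the weight distribution. Hanin and Nica \cite{HN20} then identified the leading exponent as $5\binom K2\beta$, which does not involve $\mu$. The constants in both results depend on $K$, so they describe moments of fixed order. The chance of a very large gradient, however, is governed by moments of growing order. Our contributions are the following.

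\begin{enumerate}
\item \textbf{We prove two-sided moment estimates that are uniform in the order $K$, the depth and the widths.} They give the exponent $5\binom K2\beta$ with relative error $O(K/n)$, up to a prefactor that is bounded uniformly in the depth (Theorem \ref{T:uniform}).

\item \textbf{For tails heavier than Gaussian, we find the exact threshold at which this exponent fails.} It is $\theta_K=1$, for a parameter $\theta_K$ defined in \S\ref{S:theta}. Beyond it, the logarithm of the moment grows by $(1+o(1))K\log\theta_K$ per layer (Theorem \ref{T:heavy}).

\item \textbf{We characterize the weight distributions whose moments remain universal when $K$ exceeds the width.} Uniform weights and random signs are among them. For these two laws universality ends exactly at $K\asymp n^2$, and we compute the correction there (Theorem \ref{T:light}).
\end{enumerate}

\subsection{Practical Implications}
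Our estimates say how often gradients explode. Corollary \ref{C:tail} gives
\[
\P\big(n_0Z^2>e^t\big)=\exp\Big(-(1+o(1))\frac{t^2}{10\beta}\Big)
\]
for $t\gg\beta+\log n$, up to $t=o(\beta n)$ for sub-Gaussian weights and up to $t=(1-\ep)\frac{5e}2\beta\sqrt n$ for Laplace weights. So $\beta$ remains the right summary of an architecture far into the tail, where the probabilities are much smaller than the error in a central limit theorem.

The results have some limitations. We use one symmetric weight distribution, suitably rescaled, in all layers. Theorems \ref{T:uniform} and \ref{T:heavy} assume condition (T) below, which allows stretched exponential tails but not log-normal ones. The results beyond the threshold are for equal hidden widths. Finally, two windows are not resolved: the critical case $\theta_K\to1$, and $K\asymp n$ for sub-Gaussian laws whose Laplace transform somewhere exceeds the Gaussian one. In the second window, once $K/n$ is not small, we determine the growth rate only up to $O(n)$.

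\section{Relation to Prior Work}
The closest result is \cite[Theorem 1]{HN20}. For $\binom K2$ less than the minimal width, it computes the $K$-th moment of the normalized squared length of the Jacobian applied to a vector. The logarithm of this moment is $5\binom K2\sum_jn_j^{-1}$, plus a first layer term, plus $O_{K,\mu}(\sum_jn_j^{-2})$. That article also proves a log-normal approximation in Kolmogorov distance. Theorem \ref{T:uniform} makes the dependence of the error on $K$ explicit and reaches orders proportional to $n$. Theorem \ref{T:heavy} shows that $\binom K2<n$ is not a sufficient condition for a uniform statement: for Laplace weights the exponent fails beyond $K=\frac e2\sqrt n$, and $e/2<\sqrt2$.

For Gaussian weights the layers decouple and all moments can be computed exactly; see \cite{GH21,NBR21}. These formulas are our benchmark. Recent work with non-Gaussian weights treats the global law of the singular values of long matrix products \cite{HJ25}, the norm of the Jacobian at fixed depth \cite{DHS25}, and Gaussian approximation of the outputs \cite{Cel26}. We know of no earlier sharp asymptotics for moments of growing order with non-Gaussian weights.

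We borrow several tools. The starting point is the sum over paths of \cite{Han18}. The replacement of ReLUs by independent masks is from \cite{HN20}, and the passage from $2K$ paths to $K$ paths appears in both articles. The comparison with a chi-square variable in Appendix \ref{A:light} is a standard step in proofs of the Johnson--Lindenstrauss lemma \cite{IN07}.

Our division into three kinds of tails parallels the large deviation theory for the top eigenvalue of one Wigner matrix. There, Gaussian behavior holds under domination of the Laplace transform \cite{GuH20}. It fails for other sub-Gaussian laws because of localized vectors \cite{AGH21,CDG23}, and a few large entries dominate for heavier tails \cite{Aug16}. That work suggested both the classification and the use of flat blocks as test vectors. What we add is an urn representation of the moments and a bound for its transfer operator that remains accurate all the way to the threshold.

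\section{Defining Universality for High Moments}
Let $\xi\sim\mu$ be a weight normalized to have variance $1$. Write $\mu_{2m}=\E\xi^{2m}$ and
\[
r_m=\frac{\mu_{2m}}{(2m-1)!!},\qquad s_K=\max_{1\le m\le K}r_m^{1/m}.
\]
Thus $r_0=r_1=1$ and $s_K\ge1$. The law $\mu$ is sub-Gaussian exactly when $s_K$ is bounded. Our tail condition is
\[
\log s_m=o(m)\quad\text{as }m\to\infty.\tag{T}
\]
It holds whenever $\E\exp(|\xi|^a)<\infty$ for some $a>0$, since $s_m$ then grows at most polynomially.

\subsection{The Gaussian Benchmark}
Put $[N]_K=N(N+2)\cdots(N+2K-2)$, with $[N]_0=1$, and define
\[
g_K(n)=\log\E\Big[\Big(\frac2n\Big)^K[\Bin(n,\tfrac12)]_K\Big],\qquad
G_K=\frac{(2K-1)!!}2\Big(\frac2{n_0}\Big)^K\exp\sum_{j=1}^{d-1}g_K(n_j).
\]
For Gaussian weights $\E[Z^{2K}]=G_K$. We check in Lemma \ref{L:g} that
\begin{equation}\label{E:g}
g_K(n)=\frac5n\binom K2+O\Big(\frac{K^3}{n^2}\Big),\qquad K\le n.
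\end{equation}
When all hidden widths equal $n$, the growth rate of the $2K$-th moment is
\[
L_K(n)=\lim_{d\to\infty}\frac1d\log\E[Z^{2K}].
\]
The limit exists by Lemma \ref{L:rough}. We call the moments of order $K=K(n)\ge2$ \emph{universal} if
\[
L_K(n)-g_K(n)=o\big(\min\{K,K^2/n\}\big)\qquad\text{as }n\to\infty.
\]
For $K\le n$ this means $L_K\sim g_K$. For $K\ge n$ it means that each layer multiplies the $L^{2K}$ norm of $Z$ by asymptotically the same factor as in a Gaussian net.

\subsection{The Localization Parameter}\label{S:theta}
A high moment can also be produced by a small group of neurons in each layer, joined by unusually large weights. To measure this effect, let $W$ be a square matrix of size $\min\{K,n\}$ with independent entries of law $\mu$, and set
\[
\rho_K=\sup_{|u|=|v|=1}\norm{u^TWv}_{L^{2K}},\qquad \theta_K=\frac{2\rho_K^2}n.
\]
Both are nondecreasing in $K$. Lemma \ref{L:rho} shows that $Ks_K/15\le\rho_K^2\le Ks_K$ for $K\le n$. It also shows that if $r_m^{1/m}$ is nondecreasing, as it is for every scale mixture of Gaussians, then simply $\theta_K=\frac2n\mu_{2K}^{1/K}$.

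\section{Notation and Main Results}
\subsection{Definition of Random Networks}
\begin{definition}
Fix $d\ge2$, widths $n_0,\dots,n_d$, and a symmetric law $\mu$ with variance $1$ and all moments finite. For a fixed input $\mathrm{Act}^{(0)}\in\R^{n_0}$, let
\[
\mathrm{Act}^{(j)}=\mathrm{ReLU}\Big(\sqrt{2/n_{j-1}}\;W^{(j)}\mathrm{Act}^{(j-1)}+b^{(j)}\Big),\qquad 1\le j\le d.
\]
The entries of $W^{(j)}$ have law $\mu$, those of $b^{(j)}$ have a symmetric law $\nu^{(j)}$ without atoms, and all are independent. We write $Z=\partial\mathrm{Act}^{(d)}_q/\partial\mathrm{Act}^{(0)}_p$ for any fixed $p,q$.
\end{definition}

\subsection{Results}
\begin{theorem}\label{T:uniform}
Assume (T) and fix $\ep\in(0,1)$. There are $\delta,C>0$, depending only on $\mu$ and $\ep$, such that for every architecture and every positive integer $K\le\delta n$ with $\theta_K\le1-\ep$,
\begin{equation}\label{E:main}
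-20K^2\Big(\beta_2+\frac1n\Big)\ \le\ \log\frac{\E[Z^{2K}]}{G_K}\ \le\ CK^2\beta_2+2K\log s_K.
\end{equation}
If also $Ks_K^2\le\delta n$, the term $2K\log s_K$ may be replaced by $CK^2/n$. The lower bound holds for all $K$ and does not require (T).
\end{theorem}

Together with \eqref{E:g}, this replaces \eqref{E:old} by
\begin{equation}\label{E:explicit}
\E[Z^{2K}]=\frac{(2K-1)!!}2\Big(\frac2{n_0}\Big)^K\exp\Big(5\binom K2\beta+O\big(K^3\beta_2+K\log(2s_K)\big)\Big).
\end{equation}
Note that $\beta_2\le\beta/n$. For sub-Gaussian $\mu$, all the conditions on $K$ reduce to $K\le\delta n$ after decreasing $\delta$. For other $\mu$, the condition $K\le\delta n$ follows from $\theta_K\le1$ once $n$ is large. The next theorem shows that the condition on $\theta_K$ is then the best possible.

\begin{theorem}\label{T:heavy}
Suppose $\mu$ satisfies (T) and is not sub-Gaussian. For every sequence $K=K(n)\ge2$, as $n\to\infty$,
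\[
L_K(n)=(1+o(1))\begin{cases}\dfrac5n\dbinom K2&\text{if }\limsup\theta_K<1,\\[3mm] K\log\theta_K&\text{if }\liminf\theta_K>1.\end{cases}
\]
\end{theorem}

\begin{remark}
Let $\mu$ have density proportional to $\exp(-b|x|^a)$ with $0<a<2$. By Stirling's formula $\norm\xi_{L^{2K}}\sim(2K/(abe))^{1/a}$ and $s_K\sim r_K^{1/K}$. Lemma \ref{L:rho} gives $\rho_K\sim\norm\xi_{L^{2K}}$, so the threshold is
\[
K_c\sim\frac{abe}2\Big(\frac n2\Big)^{a/2}.
\]
For Laplace weights and $K\sim x\sqrt n$, we get $L_K\to5x^2/2$ if $x<e/2$, and $L_K\sim2x\sqrt n\log(2x/e)$ if $x>e/2$.
\end{remark}

For sub-Gaussian $\mu$, put $\Lambda(t)=\log\E e^{t\xi}$ and $\psi=\sup_{t>0}2\Lambda(t)/t^2\in[1,\infty)$.

\begin{theorem}\label{T:light}
Let $\mu$ be sub-Gaussian.
\begin{enumerate}
\item[(i)] If $\psi=1$, then for every architecture and every $K\ge1$,
\[
-20K^2\Big(\beta_2+\frac1n\Big)\le\log\frac{\E[Z^{2K}]}{G_K}\le\log(2K+1)+\sum_{j=1}^{d-1}\log\Big(1+\frac{8K}{n_j}\Big).
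\]
The moments of every order $K=o(n^2)$ are universal.
\item[(ii)] If $n\le K=o(n^2)$, then
\[
L_K(n)=g_K(n)+K\log\psi+o(K)+O\big(n\log(2+K/n)\big).
\]
So if $\psi>1$, there is a constant $A$ such that universality fails whenever $An\le K=o(n^2)$.
\item[(iii)] Suppose $z\mapsto\Lambda(\sqrt z)$ is concave, which implies $\psi=1$. If $K/n^2\to\gamma\in(0,\infty)$, then
\[
\frac{L_K(n)-g_K(n)}{n^2}\ \longrightarrow\ \min_{t>0}\Big(\Lambda(t)-\gamma\log\frac{et^2}{2\gamma}\Big).
\]
The limit is negative unless $\mu$ is Gaussian.
\end{enumerate}
\end{theorem}

Part (iii) applies to random signs and to uniform weights, because $\cosh\sqrt z$ and $\sinh\sqrt z/\sqrt z$ are products of factors $1+cz$ with $c>0$. Gaussian weights that are kept with probability $a<1$, set to zero otherwise, and rescaled have $\psi=1/a>1$.

\begin{corollary}\label{C:tail}
Assume (T). Take a sequence of architectures with $n\to\infty$ and numbers $t$ with $\beta+\log n=o(t)$ and $t=o(\beta n)$. Suppose that, for a fixed $\ep\in(0,1)$, we have $\theta_K\le1-\ep$ at $K=\lceil(1+\ep)t/(5\beta)\rceil$. Then
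\[
\log\P\big(n_0Z^2>e^t\big)\sim-\frac{t^2}{10\beta}.
\]
\end{corollary}

All of these results rest on an exact formula. For $x\in\{1,\dots,N\}^h$, let $k_v(x)=\#\{i:x_i=v\}$ be the occupation numbers, and define
\[
P_N(x)=\frac1{[N]_h}\prod_v(2k_v(x)-1)!!.
\]
This is the law of $h$ draws from a P\'olya urn: after $i$ draws with occupation numbers $k_v$, the next draw is $v$ with probability $(2k_v+1)/(N+2i)$. It is exchangeable, and it is consistent in $h$. For two sequences of equal length put
\[
m_{vw}(x,y)=\#\{i:x_i=v,\ y_i=w\},\qquad R(x,y)=\prod_{v,w}r_{m_{vw}(x,y)}.
\]

\begin{theorem}\label{T:urn}
Let $N_0=N_d=1$, and let $N_1,\dots,N_{d-1}$ be independent with $\P(N_j=N)$ proportional to $\binom{n_j}N[N]_K$. Given these, let $x^{(j)}\sim P_{N_j}$ be independent sequences of length $K$. Then
\[
\E[Z^{2K}]=G_K\cdot\E\prod_{j=1}^dR\big(x^{(j-1)},x^{(j)}\big).
\]
\end{theorem}

Theorem \ref{T:urn} is proved in Appendix \ref{A:urn}, Theorem \ref{T:uniform} and Corollary \ref{C:tail} in Appendix \ref{A:uniform}, and Theorems \ref{T:heavy} and \ref{T:light} in Appendices \ref{A:heavy} and \ref{A:light}.

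\appendix

\section{Proof of Theorem \ref{T:urn}}\label{A:urn}
We use \cite[Theorem 3]{Han18}. In our normalization it states that
\begin{equation}\label{E:paths}
\E[Z^{2K}]=\prod_{j=0}^{d-1}\Big(\frac2{n_j}\Big)^K\sum_\Gamma\ \prod_{j=1}^d2^{-|\Gamma(j)|}\prod_e\E\big[\xi^{\Gamma_e}\big].
\end{equation}
Here $\Gamma$ runs over ordered $2K$-tuples of paths from input $p$ to output $q$, the set $\Gamma(j)$ consists of the neurons they visit in layer $j$, and $\Gamma_e$ is the number of paths using the edge $e$.

The factor $2^{-|\Gamma(j)|}$ is the probability that a uniformly random subset of layer $j$ contains $\Gamma(j)$. Therefore
\begin{equation}\label{E:mask}
\E[Z^{2K}]=\frac12\prod_{j=0}^{d-1}\Big(\frac2{n_j}\Big)^K\ \E F(B_1,\dots,B_{d-1}),
\end{equation}
where the $B_j\sim\Bin(n_j,\frac12)$ are independent and $F(N_1,\dots,N_{d-1})$ is the sum $\sum_\Gamma\prod_e\E[\xi^{\Gamma_e}]$ for hidden widths $N_j$. Equivalently, $F=\E(W_d\cdots W_1)^{2K}$ for independent $N_j\times N_{j-1}$ matrices $W_j$ with independent entries of law $\mu$, where $N_0=N_d=1$. All terms of the sum are nonnegative, so $F$ is nondecreasing in each variable.

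Only tuples with every $\Gamma_e=2m_e$ even contribute. Then $(m_e)$ is an integer flow of value $K$. Let $k_v$ be the flow through a hidden neuron $v$. Choosing the outgoing edges one neuron at a time, we see that the numbers of $2K$-tuples with flow $2m$ and of $K$-tuples with flow $m$ are
\[
\frac{(2K)!\prod_v(2k_v)!}{\prod_e(2m_e)!}\qquad\text{and}\qquad\frac{K!\prod_vk_v!}{\prod_em_e!}.
\]
Since $(2k)!=2^kk!\,(2k-1)!!$, their ratio is $(2K-1)!!\prod_v(2k_v-1)!!/\prod_e(2m_e-1)!!$. A $K$-tuple of paths is the same as a list of sequences $x^{(j)}\in\{1,\dots,N_j\}^K$. Hence, when all $N_j\ge1$,
\begin{equation}\label{E:F}
F=(2K-1)!!\prod_{j=1}^{d-1}[N_j]_K\cdot\Phi(N_1,\dots,N_{d-1}),\qquad \Phi=\E\prod_{j=1}^dR\big(x^{(j-1)},x^{(j)}\big),
\end{equation}
with independent $x^{(j)}\sim P_{N_j}$. If some $N_j=0$, then $F=0$. Substituting in \eqref{E:mask} proves the theorem.\qed

\begin{lemma}\label{L:g}
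Let $k\ge0$ and let $N$ have law proportional to $\binom nN[N]_k$. Then $\E[1/(N+1)]\le2/n$. Moreover, \eqref{E:g} holds.
\end{lemma}
\begin{proof}
Reweighting by the nondecreasing function $[N]_k$ cannot increase the mean of a decreasing function. For the binomial law, the mean of $1/(N+1)$ is at most $2/(n+1)$. This gives the first claim.

Next, $\exp(g_{k+1}(n)-g_k(n))=\frac2n(\E N+2k)$. Realize $N$ as $|O|$, where the pair $O\subset\{1,\dots,n\}$, $x\in O^k$ has weight $\prod_v(2k_v(x)-1)!!$. Given $x$, each unvisited site lies in $O$ with probability $\frac12$. So $\E N=(n+\E U)/2$, where $U\le k$ is the number of visited sites. Given $O$, two draws coincide with probability $3/(N+2)$. Hence $\E U\ge k-\binom k2\cdot6/n$, and for $k\le n$,
\[
g_{k+1}(n)-g_k(n)=\log\Big(1+\frac{4k+\E U}n\Big)=\frac{5k}n+O\Big(\frac{k^2}{n^2}\Big).
\]
Summing over $k<K$ gives \eqref{E:g}.
\end{proof}

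\section{Proof of Theorem \ref{T:uniform}}\label{A:uniform}
\subsection{The Lower Bound}
Since $\mu_{2m}\ge1$ and $2i+1\le3^i$, we have $r_m\ge3^{-\binom m2}$. Thus
\[
\log R(x,y)\ge-\log3\cdot\#\{i<i':x_i=x_{i'},\ y_i=y_{i'}\}.
\]
In Theorem \ref{T:urn} the layers are independent. By Lemma \ref{L:g}, two given draws in hidden layer $j$ coincide with probability at most $6/n_j$. Jensen's inequality gives
\[
\log\frac{\E[Z^{2K}]}{G_K}\ge-\log3\binom K2\Big(\frac6{n_1}+\frac6{n_{d-1}}+\sum_{j=2}^{d-1}\frac{36}{n_{j-1}n_j}\Big)\ge-20K^2\Big(\beta_2+\frac1n\Big).
\]

\subsection{The Transfer Operator}
\begin{lemma}\label{L:rho}
We have $\mu_{2K}\le\rho_K^{2K}\le s_K^K(2K-1)!!\le(Ks_K)^K$. If $K\le n$, then $\rho_K^2\ge Ks_K/15$.
\end{lemma}
\begin{proof}
Coordinate vectors give the first inequality. For the second, expand $\E(u^TWv)^{2K}$ and compare term by term with Gaussian entries of variance $s_K$. The third is the inequality of arithmetic and geometric means.

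Now let $m\le K\le n$. Put $l=\lfloor\sqrt{K/m}\rfloor$ and $h=l^2m\in[K/4,K]$. Let $u=v$ have $l$ entries equal to $l^{-1/2}$. One term in the expansion of $\E(u^TWv)^{2h}$ is $l^{-2h}(2h)!\,(\mu_{2m}/(2m)!)^{l^2}$. Since $\mu_{2m}/(2m)!\ge r_m/(2m)^m$,
\[
\rho_K^2\ge\frac mh\Big(\frac{2h}e\Big)^2\frac{r_m^{1/m}}{2m}\ge\frac{Kr_m^{1/m}}{15}.\qedhere
\]
\end{proof}

Let $H_{N,h}$ be the space of symmetric functions on $\{1,\dots,N\}^h$ with the norm of $L^2(P_N)$. The kernel $R$ defines an operator $R_h:H_{N',h}\to H_{N,h}$ by $R_hf(x)=\sum_yR(x,y)f(y)P_{N'}(y)$. The normalized indicators of the occupation vectors $k=(k_v)$ form an orthonormal basis. Write $(2k)!=\prod_v(2k_v)!$. There are $h!/\prod m_{vw}!$ pairs $(x,y)$ with a given table $m$, and it follows that in these bases
\begin{equation}\label{E:M}
R_h=\frac{M_h}{\sqrt{[N]_h[N']_h}},\qquad M_h(k,k')=\sqrt{(2k)!\,(2k')!}\ \sum_m\prod_{v,w}\frac{\mu_{2m_{vw}}}{(2m_{vw})!}.
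\end{equation}
The sum is over nonnegative integer tables with row sums $k$ and column sums $k'$.

\begin{lemma}\label{L:entry}
If $N,N'\ge\min\{K,n\}$, then $\norm{M_K}\ge\rho_K^{2K}$. If $h\le K$ and $k,k'$ each have at most $t\le\min\{K,n\}$ nonzero entries, then $M_h(k,k')\le\binom{2K+t}t\rho_K^{2h}$.
\end{lemma}
\begin{proof}
For a unit vector $u$ put $\hat u(k)=\sqrt{(2h)!/(2k)!}\,\prod_vu_v^{2k_v}$. Expanding the power gives
\[
\E(u^TWu')^{2h}=\sum_{k,k'}\hat u(k)\,M_h(k,k')\,\hat u'(k').
\]
The number $\hat u(k)^2$ is the probability of the outcome $2k$ in $2h$ multinomial trials with cell probabilities $u_v^2$. So $\sum_k\hat u(k)^2\le1$, which gives the first claim.

The second claim is trivial for $h=0$. Otherwise take $u_v^2=k_v/h$. The inequality $a!/b!\le a^{a-b}$ shows that $2k$ is then a most likely outcome. There are at most $\binom{2K+t}t$ possible outcomes, so $\hat u(k)^2\ge\binom{2K+t}t^{-1}$. Choose $u'$ in the same way and keep one term of the sum.
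\end{proof}

The main estimate is the following. In it and in its proof, $K\le n$ and $N\le N'$. We write $\kappa=K/N$ and assume $\kappa\le1/6$. Constants $C$ depend only on $\mu$.

\begin{proposition}\label{P:norm}
Assume (T) and let $\eta\in(0,\frac12]$. If $\kappa$ is small enough in terms of $\mu$ and $\eta$, then
\begin{enumerate}
\item[(a)] $\norm{R_K}\le Ke^{\eta K}\max\{1,\rho_K^2/N\}^K$;
\item[(b)] $\norm{R_K}\le1+C\kappa^2$, provided that $\rho_K^2\le(1-\eta)N$.
\end{enumerate}
\end{proposition}

Since $r_1=1$, only paths that share an edge with another path affect $R$. We expand according to their number. Let $A$ be the set of sequences in which no site occurs exactly once. On sequences of length $h$, let $Q_h(x,y)$ equal $R(x,y)$ if no $m_{vw}(x,y)$ is $1$, and $0$ otherwise. This kernel is supported on $A\times A$. For sequences of length $K$,
\[
R(x,y)\le1+\sum_{h=2}^K\ \sum_{S\subset\{1,\dots,K\},\,|S|=h}Q_h(x_S,y_S).
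\]
Indeed, all terms are nonnegative, and one of them equals $R(x,y)$: take for $S$ the set of indices lying on edges of multiplicity at least two. Define $J_h:H_{N,h}\to H_{N,K}$ by
\[
J_hf(x)=\binom Kh^{-1/2}\sum_{|S|=h}(\one_Af)(x_S),\qquad\text{so that}\qquad J_h^*f=\binom Kh^{1/2}\one_A\,\E[f\mid x_1,\dots,x_h].
\]
Define $J_h'$ in the same way with $N'$. Let $\Pi$ be the operator with constant kernel $1$. The norm of a nonnegative kernel is monotone in the kernel, so
\begin{equation}\label{E:expand}
\norm{R_K}\le\norm{\Pi+V},\qquad V=\sum_{h=2}^KJ_hQ_h(J_h')^*.
\end{equation}
For $2\le h\le K$ set
\[
\tau_h=\frac K{\sqrt{Nh}},\qquad\alpha_h=\max\Big\{\frac{hs_h}N,\sqrt{\frac hN}\Big\}.
\]

\begin{lemma}\label{L:J}
Both $J_h$ and $J_h'$ satisfy
\[
\norm{J_h^*1}^2\le(C\tau_h)^h,\qquad\norm{J_h}^2\le\big(C\max\{1,\tau_h\}\big)^h,\qquad\norm{J_h}^2\le\big(1+(24\kappa)^{1/4}\big)^{2K}.
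\]
\end{lemma}
\begin{proof}
Let $|S|=|S'|=h$ and $|S'\setminus S|=i$. Condition on $x_S$ and make the $i$ draws in $S'\setminus S$ one at a time. Each lands on an already occupied site with conditional probability at most $6h/N$. If $x_{S'}\in A$, every newly opened site must be drawn again, so at least half of the $i$ draws land on occupied sites. A union bound gives
\[
\P(x_{S'}\in A\mid x_S)\le2^i(6h/N)^{i/2}=(24h/N)^{i/2}.
\]
The same argument without conditioning shows, for sequences of length $h$, that
\begin{equation}\label{E:A}
P_N(A)\le(24h/N)^{h/2}.
\end{equation}
Since $\norm{J_h^*1}^2=\binom KhP_N(A)$ and $\binom Kh\le(eK/h)^h$, the first bound follows.

For $f$ supported on $A$, Cauchy--Schwarz gives
\[
\E[f(x_S)f(x_{S'})]\le\E[f(x_S)^2\one_A(x_{S'})]\le(24h/N)^{i/2}\norm f^2.
\]
Summing over $S$ and $S'$ yields
\[
\norm{J_h}^2\le\sum_{i=0}^h\binom hi\binom Ki(24h/N)^{i/2}.
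\]
This is at most $2^h\sum_{i\le h}(5h\tau_h)^i/i!\le(2e\max\{1,5\tau_h\})^h$. It is also at most the square of $\sum_i\binom Ki(24\kappa)^{i/4}$. Replacing $N$ by $N'$ only decreases the bounds.
\end{proof}

We need two bounds on $Q_h$. The first is useful for small $h$. The second has the correct exponential rate.

\begin{lemma}\label{L:crude}
Under (T), $\norm{Q_h}\le(C\alpha_h)^h$.
\end{lemma}
\begin{proof}
An edge multiplicity is at most the occupation number of either endpoint. Hence $Q_h(x,y)\le\phi(x)\phi(y)$, where $\phi=\one_A\prod_{v:k_v>0}s_{k_v}^{k_v/2}$. The norm of $\phi$ in $H_{N,h}$ satisfies
\[
\norm\phi^2=\frac{h!}{[N]_h}\cdot\Big(\text{coefficient of }z^h\text{ in }\Big(1+\sum_{m=2}^h\frac{(2m-1)!!}{m!}s_m^mz^m\Big)^N\Big).
\]
Since $(2m-1)!!\le2^mm!$, for every $z>0$ we have
\[
\norm\phi^2\le\Big(\frac h{Nz}\Big)^h\exp\Big(N\sum_{m=2}^h(2s_mz)^m\Big).
\]
If $z\le1/(4s_h)$, the last sum is at most $16z^2\sum_ms_m^22^{-m}\le Cz^2$, by (T). Taking $z=\min\{1/(4s_h),\sqrt{h/N}\}$ gives $\norm\phi^2\le(C\alpha_h)^h$. The same bound holds in $H_{N',h}$, and $\norm{Q_h}$ is at most the product of the two norms.
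\end{proof}

\begin{lemma}\label{L:sharp}
Assume (T) and let $\zeta>0$. If $\kappa$ is small enough in terms of $\mu$ and $\zeta$, then
\[
\norm{Q_h}\le e^{\zeta K}\max\{\tfrac12,\rho_K^2/N\}^h,\qquad2\le h\le K.
\]
\end{lemma}
\begin{proof}
Fix an integer $D\ge2$. The matrix of $Q_h$ is given by \eqref{E:M}, with the sum restricted to tables having no entry $1$. Call this restricted numerator $M_h^Q$. Similarly, let $M_l^D$ be the numerator restricted to tables of total $l$ whose nonzero entries lie in $[2,D]$. The kernel corresponding to $M_l^D$ is at most $s_D^l\one_A(x)\one_A(y)$. So \eqref{E:A} gives
\begin{equation}\label{E:small}
\norm{M_l^D}\le\sqrt{[N]_l[N']_l}\ \omega^{2l},\qquad\omega^2=5s_D\sqrt\kappa.
\end{equation}

Split a table counted in $M_h^Q$ into its entries larger than $D$ and the rest. Let the rest have total $l$, and let $b,b'$ be the row and column sums of the large entries. These vectors have total $h-l$ and at most $t=\lfloor(h-l)/D\rfloor$ nonzero entries. By Vandermonde's identity, $(2k)!\le\binom{2h}{2l}(2b)!\,(2(k-b))!$, and likewise for $k'$. Therefore
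\begin{equation}\label{E:split}
M_h^Q(k,k')\le\sum_{l=0}^h\binom{2h}{2l}\sum_{b,b'}M_{h-l}(b,b')\,M_l^D(k-b,k'-b').
\end{equation}
For fixed $b,b'$, the last factor is the matrix $M_l^D$ padded with zeros, so it has the same norm.

There are at most $\binom Nt\binom{N'}t\binom{K+t}t^2$ pairs $b,b'$. By Lemma \ref{L:entry},
\begin{align*}
\sum_{b,b'}M_{h-l}(b,b')&\le\Big(\frac{N'}N\Big)^t\Big(\frac{eN}t\Big)^{2t}\Big(\frac{3eK}t\Big)^{3t}\rho_K^{2(h-l)}\\
&\le\Big(\frac{N'}N\Big)^{(h-l)/2}\Big(\frac{CD^5}{\kappa^2}\Big)^{K/D}\rho_K^{2(h-l)}.
\end{align*}
Here the factors with exponent a multiple of $t$ are read as $1$ when $t=0$. We used $t\le(h-l)/2$, $t\le K/D$, and the fact that $(ea/t)^t$ increases for $t\le a$.

Finally, $[N]_l/[N]_h\le N^{-(h-l)}$, and the same holds for $N'$. Combining these estimates with \eqref{E:small} and \eqref{E:split},
\[
\norm{Q_h}\le\Big(\frac{CD^5}{\kappa^2}\Big)^{K/D}\sum_{l=0}^h\binom{2h}{2l}\Big(\frac{\rho_K^2}N\Big)^{h-l}\omega^{2l}
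\le\Big(\frac{CD^5}{\kappa^2}\Big)^{K/D}\Big(\frac{\rho_K}{\sqrt N}+\omega\Big)^{2h}.
\]
Choose $D=\lceil8\zeta^{-1}\log(1/\kappa)\rceil$. For small $\kappa$ the first factor is at most $e^{\zeta K/2}$. The second is at most $\max\{\frac12,\rho_K^2/N\}^h(1+\sqrt2\,\omega)^{2K}$. By (T), $s_D=\kappa^{-o(1)}$ as $\kappa\to0$. Hence $\omega\to0$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:norm}]
Part (a) follows from \eqref{E:expand}, the triangle inequality, Lemma \ref{L:sharp}, and the last bound in Lemma \ref{L:J}.

Under the hypothesis of (b), Lemma \ref{L:rho} gives $\kappa s_K\le15$. Consequently
\[
\alpha_h\le15,\qquad\alpha_h\tau_h=\kappa\max\{s_h\sqrt{h/N},1\}\le\min\{\kappa s_h,15\sqrt\kappa\}.
\]
Lemmas \ref{L:J} and \ref{L:crude} and condition (T) now show, for small $\kappa$, that
\begin{align*}
\langle1,V1\rangle&\le\sum_{h=2}^K(C\alpha_h\tau_h)^h\le C\kappa^2\sum_{h\ge2}s_h^2(C\sqrt\kappa)^{h-2}\le C\kappa^2,\\
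\max\{\norm{V1},\norm{V^*1}\}&\le\sum_{h=2}^K(C\alpha_h\tau_h)^{h/2}\le C\kappa\sum_{h\ge2}s_h(C\sqrt\kappa)^{h/2-1}\le C\kappa.
\end{align*}

We claim that also $\norm V\le\frac12$. Let $c_0>0$. By the same two lemmas, the terms of $V$ with $hs_h\le c_0N$ have total norm at most $\sum_{h\ge2}(C\max\{c_0,\sqrt\kappa\})^h$. Fix $c_0=c_0(\mu)$ so that this is at most $\frac14$ for small $\kappa$.

Every other term has $h>c_0N/s_K\ge c_0K/15$. Take $\zeta=\eta c_0/45$. For small $\kappa$, Lemmas \ref{L:J} and \ref{L:sharp} bound the norm of such a term by $e^{2\zeta K}(1-\eta)^h\le e^{-\zeta K}$. If there is any such term, then $s_K>c_0/\kappa$. For small $\kappa$ this forces $K$ to be so large that $Ke^{-\zeta K}\le\frac14$. The claim follows.

Let $f,f'$ be unit vectors, and let $a,a'$ be the norms of their components orthogonal to the constants. Then
\begin{align*}
\langle f,(\Pi+V)f'\rangle&\le\sqrt{(1-a^2)(1-a'^2)}+C\kappa^2+C\kappa(a+a')+\tfrac12aa'\\
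&\le1-\tfrac14(a^2+a'^2)+C\kappa(a+a')+C\kappa^2.
\end{align*}
Maximizing over $a,a'$ proves (b).
\end{proof}

\subsection{The Upper Bound}
Let $\eta\in(0,\frac12]$ and $\pi_j=\P(B_j\ge(1-\eta)n_j/2)$. By symmetry and Hoeffding's inequality, $\pi_j\ge\max\{\frac12,1-e^{-\eta^2n_j/2}\}$. Since $F$ is nondecreasing, conditioning each $B_j$ on this event can only increase the right side of \eqref{E:mask}. By \eqref{E:F},
\begin{equation}\label{E:condition}
\frac{\E[Z^{2K}]}{G_K}\le\prod_{j=1}^{d-1}\pi_j^{-1}\cdot\max_{(1-\eta)n_j/2\le N_j\le n_j}\Phi(N_1,\dots,N_{d-1}).
\end{equation}
The first and last factors in the definition of $\Phi$ are both given by the symmetric function $f(x)=\prod_vr_{k_v(x)}\le s_K^K$. Hence
\begin{equation}\label{E:chain}
\Phi\le\norm f_{H_{N_1,K}}\norm f_{H_{N_{d-1},K}}\prod_{j=2}^{d-1}\norm{R_K}_{H_{N_j,K}\to H_{N_{j-1},K}}.
\end{equation}

Take $\eta=\ep/2$. Then $\rho_K^2\le(1-\ep)n/2\le(1-\eta)N_j$ and $N_j\ge n_j/4$. If $\delta$ is small, Proposition \ref{P:norm}(b) applies to each operator in \eqref{E:chain} or to its adjoint. The product of their norms is at most $\exp(CK^2\beta_2)$. Also $-\log\pi_j\le C/n_j^2$, where $C$ now depends on $\ep$ as well. This proves the upper bound in \eqref{E:main}.

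Suppose in addition that $Ks_K^2\le\delta n$, so that $4Ks_K^2\le N_j$. We have $f(x)^2\le\sum_S(\one_Af^2)(x_S)$, where the empty set contributes $1$. Use the generating function from Lemma \ref{L:crude} with $r_m^2$ in place of $s_m^m$, together with $\binom Khh!/[N]_h\le(K/N)^h$. This gives, for $N=N_1$ and $N=N_{d-1}$,
\[
\norm f_{H_{N,K}}^2\le\exp\Big(N\sum_{m=2}^K(2s_m^2K/N)^m\Big)\le\exp(CK^2/N),
\]
because $\sum_ms_m^42^{-m}<\infty$. Theorem \ref{T:uniform} is proved.\qed

\begin{proof}[Proof of Corollary \ref{C:tail}]
Put $K_0=t/(5\beta)$, $a=K_0t$ and $X=t^{-1}\log(n_0Z^2)\in[-\infty,\infty)$. Then $K_0\to\infty$ and $K_0=o(n)$. For $K\le\lceil(1+\ep)K_0\rceil$, Lemma \ref{L:rho} gives $s_K\le8n$. For $K$ of order $K_0$ in this range, \eqref{E:explicit} therefore yields
\[
\log\E(n_0Z^2)^K=(\tfrac52+o(1))K^2\beta+O(K\log n).
\]
Since $\log n=o(t)$, monotonicity of $L^p$ norms between consecutive integers gives
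\[
\log\E e^{axX}=a\big(x^2/2+o(1)\big)\qquad\text{for each }x\in(0,1+\ep).
\]
Markov's inequality at $x=1$ shows that $\P(X>1)\le e^{-a(1/2+o(1))}$.

For the lower bound, fix $x\in(1,1+\ep)$ and reweight $\P$ by $e^{axX}$. Under the new probability measure, the mean of $e^{az(X-x)}$ is $e^{a(z^2/2+o(1))}$ for each small fixed $z$ of either sign. So $X\to x$ in probability under that measure. Undoing the reweighting on the event $\{1<X<2x-1\}$ gives
\[
\log\P(X>1)\ge a\big(x^2/2-x(2x-1)+o(1)\big).
\]
Let $x\downarrow1$, and note that $a/2=t^2/(10\beta)$.
\end{proof}

\section{Proof of Theorem \ref{T:heavy}}\label{A:heavy}
\begin{lemma}\label{L:rough}
For all $K$ and $n$, the limit $L_K(n)$ exists, and
\[
\log\P\big(\Bin(n,\tfrac12)\ge\min\{K,n\}\big)\le L_K(n)-K\log\theta_K\le2\log\binom{2K+n}n.
\]
In particular, $L_K(n)=K\log\theta_K+O(n\log(2+K/n))$.
\end{lemma}
\begin{proof}
For $N=N'$, the matrix $M_K$ is symmetric with positive entries. By \eqref{E:F} and \eqref{E:M}, we have $F(N,\dots,N)=\langle w,M_K^{d-2}w\rangle$ for a positive vector $w$ independent of $d$. By the Perron--Frobenius theorem, $F$ grows at the rate $\log\norm{M_K}$.

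In \eqref{E:paths} each hidden layer also carries the diagonal matrix $\Delta$ with entries $2^{-\#\{v:k_v>0\}}$. So, with $N=n$,
\[
L_K(n)=K\log(2/n)+\log\norm{\Delta^{1/2}M_K\Delta^{1/2}}.
\]
This matrix has at most $\binom{K+n}n$ rows. By Lemma \ref{L:entry}, its entries are at most $\binom{2K+n}n\rho_K^{2K}$. This proves the upper bound.

For the lower bound, put $N=\min\{K,n\}$ and restrict \eqref{E:mask} to the event that every $B_j\ge N$. Then use the monotonicity of $F$ and the bound $\norm{M_K}\ge\rho_K^{2K}$.
\end{proof}

Since $\mu$ is not sub-Gaussian, $s_m\to\infty$. By passing to subsequences, we may assume that either $K=o(n)$ or $K\ge cn$ for some $c>0$.

Suppose $K\ge cn$. Lemma \ref{L:rho}, applied at $\min\{K,n\}$, shows that $\theta_K\to\infty$. The error in Lemma \ref{L:rough} is $O(K)$, so $L_K(n)\sim K\log\theta_K$.

Suppose $K=o(n)$ and $\limsup\theta_K<1$. Dividing \eqref{E:main} by $d$ and letting $d\to\infty$ gives $L_K(n)=g_K(n)+O(K^2/n^2)$. The claim follows from \eqref{E:g}.

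Suppose finally that $K=o(n)$ and $\liminf\theta_K>1$. Then $K\to\infty$, because $\rho_K^2\le Ks_K$. Lemma \ref{L:rough} gives $L_K(n)\ge K\log\theta_K-\log2$ for large $n$. For fixed $\eta$ and large $n$, the bounds \eqref{E:condition}, \eqref{E:chain} and Proposition \ref{P:norm}(a) give
\[
L_K(n)\le g_K(n)+\log(2K)+\eta K+K\log\frac{\theta_K}{1-\eta}.
\]
Here $g_K(n)=O(K^2/n)=o(K)$, and $\eta$ is arbitrary. Hence $L_K(n)=K\log\theta_K+o(K)$.\qed

\section{Proof of Theorem \ref{T:light}}\label{A:light}
\textbf{Part (i).} The lower bound is in Theorem \ref{T:uniform}. For the upper bound, let $W$ have $N\ge1$ rows and let $u$ be a unit vector. Each coordinate $Y$ of $Wu$ satisfies $\E e^{tY}\le e^{t^2/2}$. If $G$ is an independent standard Gaussian and $0<\lambda<\frac12$, then
\[
\E e^{\lambda Y^2}=\E e^{\sqrt{2\lambda}\,GY}\le(1-2\lambda)^{-1/2}.
\]
Use the inequality $y^K\le(K/(e\lambda))^Ke^{\lambda y}$ for $y\ge0$, with $\lambda=K/(N+2K)$. It gives
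\begin{align*}
\E|Wu|^{2K}&\le\Big(\frac{N+2K}e\Big)^K\Big(1+\frac{2K}N\Big)^{N/2}=\exp\int_0^K\log(N+2x)\,dx\\
&\le\prod_{i=1}^K(N+2i)=[N]_K\Big(1+\frac{2K}N\Big).
\end{align*}
Applying this to each factor of $W_d\cdots W_1$ in turn, we find $\Phi\le(2K+1)\prod_{j=1}^{d-1}(1+2K/N_j)$. Now average over the $N_j$ of Theorem \ref{T:urn}. They are independent and at least $1$, and $\E[1/N_j]\le4/n_j$ by Lemma \ref{L:g}. This proves the upper bound.

It follows that $-20K^2/n^2\le L_K(n)-g_K(n)\le8K/n$. This gives universality when $K\to\infty$ and $K=o(n^2)$. Bounded $K$ is covered by Theorem \ref{T:uniform}.

\medskip\noindent
\textbf{Part (ii).} By Lemma \ref{L:rough}, it is enough to estimate $\rho_K$. For unit vectors $u,v$ and $\lambda>0$,
\begin{equation}\label{E:chernoff}
\E(u^TWv)^{2K}\le2\Big(\frac{2K}{e\lambda}\Big)^{2K}\exp\sum_{i,j}\Lambda(\lambda u_iv_j).
\end{equation}
Taking $\lambda^2=2K/\psi$ gives $\rho_K^{2K}\le2(2\psi K/e)^K$.

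Let $I(x)=\sup_t(tx-\Lambda(t))$. Cram\'er's theorem \cite[\S2.2.1]{DZ98} states that for $x>0$ with $I(x)<\infty$, a sum of $m$ independent copies of $\xi$ is at least $mx$ with probability $e^{-m(I(x)+o(1))}$. Let $u=v$ have $l$ entries equal to $l^{-1/2}$, where $l\to\infty$ and $l\le\min\{K,n\}$. Then
\begin{equation}\label{E:cramer}
\rho_K^{2K}\ge(lx)^{2K}e^{-l^2(I(x)+o(1))}.
\end{equation}
Since $n\le K=o(n^2)$, we may take $l^2\sim K/I(x)$. This gives $\liminf\rho_K^2/K\ge x^2/(eI(x))$. By Legendre duality, $\sup_{x>0}x^2/(2I(x))=\psi$. Therefore $\rho_K^2\sim2\psi K/e$. Apply Lemma \ref{L:rough} to $\mu$ and to the Gaussian law, for which $\psi=1$ and $L_K=g_K$, and subtract.

\medskip\noindent
\textbf{Part (iii).} By concavity, the sum in \eqref{E:chernoff} is at most $n^2\Lambda(\lambda/n)$. Taking $\lambda=nt$,
\[
\frac1{n^2}\log\frac{\rho_K^{2K}}{n^{2K}}\le\Lambda(t)+2\gamma\log\frac{2\gamma}{et}+o(1).
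\]
The function of $t$ on the right is minimized where $t\Lambda'(t)=2\gamma$. At this point put $x=\Lambda'(t)=2\gamma/t$, so that $I(x)=2\gamma-\Lambda(t)$. Then \eqref{E:cramer} with $l=n$ gives the matching lower bound. For the Gaussian law the minimum is $\gamma\log(2\gamma/e)$. The error in Lemma \ref{L:rough} is $O(n\log n)$, so subtracting gives the stated limit.

Finally, the concave function $\Lambda(\sqrt z)$ has tangent $z/2$ at the origin. If $\Lambda(t_0)=t_0^2/2$ for some $t_0>0$, then equality holds on all of $[0,t_0]$, and $\mu$ is Gaussian. Otherwise, the choice $t=\sqrt{2\gamma}$ shows that the limit is negative.\qed

\end{document}
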